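\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Constant in the Worst-Case\\ Redundancy of Tabled ANS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tabled asymmetric numeral systems (tANS) with $n=2^r$ states on sequences of length $n$ over $\sigma$ symbols. The table is built from the exact symbol frequencies, which the decoder knows. Kosolobov proved that, with Duda's precise initialization, the output exceeds the empirical entropy bound by at most $\sigma\log e+r$ bits. He asked for the right constant and whether the term $r$ can be reduced. We give a randomized initialization that runs in expected linear time and guarantees, for all sequences with the given frequencies, a redundancy of at most
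$\frac{\sigma}{2}\log e+O(\sqrt{\sigma r})$
when the encoder starts from zero. A deterministic linear-time initialization guarantees $(\sigma-1)\log e$. The usual initial state adds $r$ to both bounds. We prove that the constant $\frac12\log e$ is optimal: if $r=o(\sigma)$ and $\sigma=o(n)$, there are frequencies for which \emph{every} table has redundancy at least $(\frac12-o(1))\sigma\log e$ on some sequence. In the same range, the worst-case redundancy of the precise initialization is $(1+o(1))\sigma\log e$, twice the optimum.

\noindent\textbf{Keywords:} asymmetric numeral systems, tANS, empirical entropy, redundancy, lower bounds
\end{abstract}

\section{Introduction}

Duda's \emph{asymmetric numeral systems (ANS)}~\cite{Duda2009,Duda2013} are the entropy encoders behind many modern compressors. The tabled variant, tANS, is an automaton with $n=2^r$ states. It is specified by a table of $n$ cells in which each symbol occupies a number of cells proportional to its frequency. The order of the cells, called the shuffling or the symbol spread, is left to the designer. This paper asks how small the worst-case redundancy can be made by choosing that order.

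Most analyses of ANS concern the expected output length on a memoryless source \cite{Duda2009,Duda2013,YokooDube,YamamotoIwata,YamamotoIwata2}. Steiner, De Vita, and Bezati~\cite{Steiner} constructed tables of optimal discrepancy, and their guarantees on the output length are also in expectation. A bound for individual sequences is due to Kosolobov~\cite{Kosolobov}. In his setting, which we adopt, the input has length $n$ over $\sigma$ symbols, and the table contains each symbol as many times as the input does. He showed that Duda's ``precise initialization'' and a simplified version of it exceed the empirical entropy bound by at most\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.} $\sigma\log e+r$ bits. For these two tables and $\sigma\approx n/3$, he gave an input with redundancy at least $\frac{\sigma-1}{4}+r-2$. As far as we know, these are the best previous worst-case bounds. His open problems include finding the tight constant, reducing the term $r$, and designing a fast initialization with a proven guarantee.

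We improve the upper bound to
\[
\min\Bigl\{(\sigma-1)\log e,\ \ \frac{\sigma}{2}\log e+O(\sqrt{\sigma r})\Bigr\}
\]
for all frequencies (Theorem~\ref{thm:upper}). The table for the first bound is built in deterministic $O(n)$ time. The table for the second is built in expected $O(n)$ time from random bits shared with the decoder, and it is then good for all inputs at once. The term $r$ disappears because the encoder starts from $0$ instead of $n$, which needs no additional table. With the standard start, both bounds hold with $r$ added. For example, for $\sigma=256$ and $n=2^{12}$ the guarantee drops from about $381$ bits to about $244$.

Our main lower bound shows that no shuffling does asymptotically better. When $r=o(\sigma)$ and $\sigma=o(n)$, we construct frequencies for which every table has an input with redundancy at least $(\frac12-o(1))\sigma\log e$, whatever the initial value is (Theorem~\ref{thm:lower}). Thus $\frac12\log e\approx0.721$ is the infimum of the constants $c$ for which a guarantee $c\sigma+O(r)$ is possible. A new table is needed to reach it: for both tables analyzed in~\cite{Kosolobov}, the constant $\log e$ is sharp when $\sigma\to\infty$ and $\sigma=o(n)$ (Theorem~\ref{thm:duda}). We also give a short example which, for the standard start and any $2\le\sigma\le n/8$, forces redundancy $\Omega(\sigma+r)$ on every table (Theorem~\ref{thm:single}). A bound of this kind for all reasonable shufflings was predicted, but not proved, in~\cite{Kosolobov}.

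Several ingredients of the upper bound are known. We estimate the growth of the encoded number step by step, as in~\cite{Kosolobov}. While this number is small, our encoder acts as Duda's unbounded ANS, and we sum its errors much as in~\cite[Proposition~2.1]{Steiner}. The deterministic table is a rounded form of the order used in~\cite{Duda2009}, and the inequality we prove for it corresponds to the lower quota property of Jefferson's apportionment method~\cite{BalinskiYoung}. Rounding the keys to sort them in linear time was suggested in~\cite{Duda2021}. Independent random shifts, analyzed by Hoeffding's inequality, were used for apportionment by Cembrano et al.~\cite{Cembrano}. The main lower bound takes a different route. We express the search for a bad input as a circulation problem, bound its dual by a Fourier estimate, and round the circulation with Alon's necklace splitting theorem~\cite{Alon}.

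Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ans} describes the encoder and the tables. Section~\ref{sec:analysis} contains the upper bounds and two explicit lower bound examples. Section~\ref{sec:lower} proves the sharp lower bound for arbitrary tables, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[i..j]$ and $[i..j)$ for closed and half-open intervals of integers. Throughout, $n=2^r$, the alphabet is $[0..\sigma)$ with $\sigma\ge2$, and the \emph{frequencies} $f_0,\ldots,f_{\sigma-1}$ are positive integers with sum $n$. An \emph{input} is a sequence $a_1,\ldots,a_n$ that contains each symbol $a$ exactly $f_a$ times. Put
\[
p_a=\frac{f_a}{n},\qquad H=\sum_a f_a\log\frac{n}{f_a}.
\]
As in~\cite{Kosolobov}, the decoder receives the frequencies free of charge. Running times refer to a RAM with $O(r)$-bit words.

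Besides linear programming duality and Plancherel's identity, we use two classical results.

\emph{Hoeffding's inequality}~\cite{Hoeffding}. If $Z$ is a sum of at most $\sigma$ independent random variables, each ranging over an interval of length one, then $\Pr(Z\ge\mathbb{E}Z+D)\le e^{-2D^2/\sigma}$ for all $D>0$.

\emph{Necklace splitting}~\cite{Alon}. Consider a sequence of beads of $d$ colours in which the number of beads of each colour is divisible by $Q$. It can be cut in at most $d(Q-1)$ places so that the pieces can be divided into $Q$ groups, each containing exactly a $1/Q$ share of every colour.

\section{ANS Encoders}\label{sec:ans}

\subsection{Tabled ANS and Its Initial Value}

A \emph{table} is an array $\mathsf{range}[0..n)$ that contains each symbol $a$ exactly $f_a$ times. For $j\in[0..f_a)$, let $\pos(a,j)$ be the index of the $(j+1)$th occurrence of $a$ from the left. Following~\cite{Kosolobov}, we regard the state of the encoder and the bits already written as a single integer $w$. The encoder computes $w_i=\push(w_{i-1},a_i)$ for $i=1,\ldots,n$ and outputs $w_n$.

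Every $w\ge f_a$ has a unique representation $w=y2^\ell+\Delta$ with $y\in[f_a..2f_a)$, $\ell\ge0$, and $\Delta\in[0..2^\ell)$. The tANS step is
\begin{equation}\label{eq:push}
\push(w,a)=\bigl(n+\pos(a,y-f_a)\bigr)2^\ell+\Delta\qquad(w\ge f_a).
\end{equation}
The result is at least $n$, and its $r+1$ leading bits form the \emph{state}. The standard encoder starts from $w_0=n$ and uses only this rule. To allow $w_0=0$, we add the rule of the unbounded ANS:
\begin{equation}\label{eq:small}
\push(w,a)=\pos(a,w)\qquad(0\le w<f_a).
\end{equation}

Rule~\eqref{eq:push} maps the pairs $(w,a)$ with $w\ge f_a$ bijectively onto the integers $\ge n$. Rule~\eqref{eq:small} maps the remaining pairs bijectively onto $[0..n)$. Hence the decoder recovers the input by inverting $\push$ exactly $n$ times. Both rules read the same table and touch at most $r+1$ leading bits of $w$.

We call $\log w_n-H$ the \emph{redundancy}; the binary length of $w_n$ exceeds $\log w_n$ by at most one. Our upper bounds on $\log w_n$ depend only on the frequencies. The output can therefore be padded with leading zeros to a length known to the decoder, so none of the saving comes from hiding information in the length.

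\subsection{Shuffling Methods}\label{sec:methods}

Duda's precise initialization~\cite{Duda2013} sorts all pairs $(a,j)$ with $j\in[0..f_a)$ by the key $(j+\alpha)/f_a$, where $\alpha=\frac12$, and writes their symbols into the table in this order. The simplified version from~\cite{Kosolobov} takes $\alpha=0$. Ties are broken arbitrarily.

We say that a table has \emph{delays} $\beta_a\ge0$ if
\begin{equation}\label{eq:delay}
\pos(a,j)\le\frac{j+\beta_a}{p_a}\qquad\text{for all $a$ and all $j\in[0..f_a)$.}
\end{equation}
Section~\ref{sec:upper} bounds the redundancy in terms of $\sum_a\beta_a$. The next two methods are designed to make this sum small.

\paragraph{Deterministic initialization.}
Give the pair $(a,j)$ the key $\lfloor(j+1)n/f_a\rfloor\in[1..n]$ and fill the table by counting sort. This takes $O(n)$ time. The keys of one symbol increase strictly with $j$, so $(a,j)$ becomes the $(j+1)$th occurrence of $a$.

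Let $\kappa$ be the key of $(a,j)$. Each symbol $b$ has fewer than $(\kappa+1)p_b$ pairs with key at most $\kappa$, so there are at most $\kappa$ such pairs in total. Hence $\pos(a,j)+1\le\kappa\le(j+1)/p_a$, and the table has delays
\begin{equation}\label{eq:det}
\beta_a=1-p_a,\qquad\sum_a\beta_a=\sigma-1.
\end{equation}

\paragraph{Initialization with random shifts.}
When all symbols use the same shift $\alpha$, many keys can coincide, and the cells that follow them are displaced far to the right. We prevent this by shifting each symbol separately. The most frequent symbol is treated differently, to control the steps that use~\eqref{eq:small}. Assume that it is $0$, and put
\[
F=n-f_0,\qquad D=\sqrt{\tfrac{\sigma}{2}\ln(4n)}.
\]
\begin{enumerate}
\item Choose independent uniform shifts $s_a\in[0..F)$ for all $a\ne0$. Give each pair $(a,j)$ with $a\ne0$ the key $\lfloor(jF+s_a)/f_a\rfloor\in[0..F)$.
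\item Let $Z(\kappa)$ be the number of these pairs with key less than $\kappa$. Return to step~1 unless $\sum_{a\ne0}s_a\le(\sigma-1)F/2$ and $Z(\kappa)\le\kappa+D$ for all $\kappa\in[1..F]$.
\item Sort the $F$ pairs by key. For $i\in[1..F]$, put the symbol of the $i$th pair into the cell $\lceil in/F\rceil-1$. Fill the other cells with $0$.
\end{enumerate}

The symbol $a$ contributes $\lceil(\kappa f_a-s_a)/F\rceil$ to $Z(\kappa)$. This variable takes at most two consecutive values and has mean $\kappa f_a/F$. Thus $\mathbb{E}Z(\kappa)=\kappa$, and Hoeffding's inequality gives $\Pr(Z(\kappa)>\kappa+D)\le\frac{1}{4n}$. The sum of the shifts is symmetric about $(\sigma-1)(F-1)/2$, so it passes its test with probability at least $\frac12$. An attempt therefore succeeds with probability at least $\frac14$. With counting sort, the expected time is $O(n)$.

Now we compute the delays. Again the keys of one symbol increase strictly with $j$. If the $i$th pair is $(a,j)$ and its key is $\kappa$, then $i\le Z(\kappa+1)\le\kappa+1+D$, and so
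\[
\pos(a,j)<\frac{in}{F}\le\frac nF\Bigl(\frac{jF+s_a}{f_a}+D+1\Bigr).
\]
Among the first $x$ cells, exactly $\lfloor xF/n\rfloor$ hold nonzero symbols, so at least $p_0x$ hold $0$. Taking $x=\pos(0,j)+1$ gives $\pos(0,j)+1\le(j+1)/p_0$. Hence the table has delays
\begin{equation}\label{eq:rand}
\beta_0=1-p_0,\quad\ \beta_a=\frac{s_a+(D+1)f_a}{F}\ \ (a\ne0),\quad\ \sum_a\beta_a\le\frac\sigma2+D+\frac32.
\end{equation}

The decoder builds the same table from the same random bits. Randomness matters only for speed: the lexicographically first shifts that pass step~2 give a table that depends on the frequencies alone.

\section{Analysis of the Tabled ANS}\label{sec:analysis}

\subsection{Upper Bounds}\label{sec:upper}

Fix a table with delays $\beta_a$ and an input. Put $\beta=\sum_a\beta_a$ and $P_i=p_{a_1}\cdots p_{a_i}$, so that $P_0=1$ and $P_n=2^{-H}$. The redundancy is $\log(w_nP_n)$.

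Consider a step by rule~\eqref{eq:push}, and let $\lambda=(1+\beta_a/f_a)/p_a\ge1$. By~\eqref{eq:delay},
\[
n+\pos(a,y-f_a)\le(y+\beta_a)/p_a\le\lambda y,
\]
whence $\push(w,a)\le\lambda w$. Such a step multiplies $w_iP_i$ by at most $e^{\beta_a/f_a}$. Since $a$ occurs $f_a$ times, all such steps together contribute a factor of at most $e^\beta$. For $w_0=n$, the redundancy is therefore at most $\beta\log e+r$.

Now let $w_0=0$. Once rule~\eqref{eq:push} has been applied, the number stays at least $n$. So the steps by rule~\eqref{eq:small} are the first $m$ steps, for some $m$. For $i\le m$ and $a=a_i$, inequality~\eqref{eq:delay} gives
\[
(w_i+1)P_i\le(w_{i-1}+\beta_a+p_a)P_{i-1}=(w_{i-1}+1)P_{i-1}+(\beta_a+p_a-1)P_{i-1}.
\]
Summing over $i\le m$ and accounting for the later steps, we obtain
\begin{equation}\label{eq:start}
w_nP_n\le e^\beta w_mP_m\le e^\beta\Bigl(1+\sum_{i=1}^m(\beta_{a_i}+p_{a_i}-1)P_{i-1}\Bigr).
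\end{equation}

For the delays~\eqref{eq:det}, every term of the sum vanishes. For the delays~\eqref{eq:rand}, the terms with $a_i=0$ vanish. Each $a\ne0$ has $p_a\le\frac12$ and $\beta_a\le D+2$, so $\beta_a+p_a-1\le D+\frac32$. Moreover, each nonzero symbol at least halves $P_i$, so the numbers $P_{i-1}$ with $a_i\ne0$ sum to at most $2$. The last factor in~\eqref{eq:start} is then at most $2D+4$. This proves our upper bound.

\begin{theorem}\label{thm:upper}
Let $f_0,\ldots,f_{\sigma-1}$ be any positive frequencies with sum $n=2^r$, where $\sigma\ge2$, and let the encoder start from $w_0=0$.

\textup{(a)} The deterministic initialization takes $O(n)$ time, and with its table every input satisfies
\[
\log w_n\le H+(\sigma-1)\log e.
\]

\textup{(b)} The initialization with random shifts takes expected $O(n)$ time. With any table that it returns, every input satisfies
\[
\log w_n\le H+\Bigl(\frac\sigma2+D+\frac32\Bigr)\log e+\log(2D+4)=H+\frac\sigma2\log e+O(\sqrt{\sigma r}),
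\]
where $D=\sqrt{\frac\sigma2\ln(4n)}$.

For the standard start $w_0=n$, both bounds hold with $r$ added.
\end{theorem}

\subsection{Lower Bound Examples}

It is convenient to construct bad inputs from right to left. Given a table and $X\in[n..2n]$, let $N_a(X)$ be $f_a$ plus the number of occurrences of $a$ in the first $X-n$ cells. Then
\[
f_a\le N_a(X)\le2f_a,\qquad\sum_aN_a(X)=X.
\]
For every $w\ge n$ and every integer $k$, possibly negative,
\begin{equation}\label{eq:threshold}
w\ge2^kN_a(X)\quad\Longrightarrow\quad\push(w,a)\ge2^kX.
\end{equation}
Indeed, write $w=y2^\ell+\Delta$ as in~\eqref{eq:push}. From $2^kf_a\le w<2^{\ell+1}f_a$ we get $k\le\ell$. If $k<\ell$, then $\push(w,a)\ge2^\ell n\ge2^kX$. If $k=\ell$, then $y\ge N_a(X)$, so the $(y-f_a+1)$th occurrence of $a$ lies outside the first $X-n$ cells. This means $n+\pos(a,y-f_a)\ge X$, as required.

Suppose that symbols $b_1,\ldots,b_m$, integers $e_1,\ldots,e_m$, and numbers $X_0,\ldots,X_m\in[n..2n]$ satisfy $X_i\ge2^{e_i}N_{b_i}(X_{i-1})$ for all $i$. Push $b_m,b_{m-1},\ldots,b_1$, in this order, onto any $w\ge n$. Starting from $w\ge X_m/2$ and applying~\eqref{eq:threshold} $m$ times, we see that the result $w'$ satisfies
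\begin{equation}\label{eq:chain}
\log w'\ge e_1+\cdots+e_m+r-1.
\end{equation}

\paragraph{Duda's tables.}
Let $\alpha\in\{0,\frac12\}$, let $g$ be a large power of two, and assume $g\le\sigma\le n/g^5$. Put $\eta=g^{-2}$. All implied constants in this example are absolute. The symbols $a\ge2$ are \emph{light} and have $f_a=g$. The two \emph{heavy} symbols have
\[
f_0=(1+\eta)\frac n2,\qquad f_1=n-f_0-g(\sigma-2)=(1-\eta+O(\eta^2))\frac n2.
\]

An \emph{$a$-move} replaces $X\in[n..2n)$ by the unique number of the form $X'=2^kN_a(X)$ in $[n..2n)$. Its \emph{gain} is $\gamma=\ln(p_aX/N_a(X))$, so that $2^k=(X'/X)e^\gamma/p_a$. Suppose we start at $X=n$ and make exactly $f_a$ $a$-moves for each $a$, with total gain $\Gamma$. The exponents $k$ then sum to at least $H+\Gamma\log e$. By~\eqref{eq:chain}, the reversed sequence of moves is an input with redundancy at least $\Gamma\log e+r-1$ for $w_0=n$. We show how to make $\Gamma$ close to $\sigma$.

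The table is sorted by key. So for each $X$ there is $z\in[1,2]$ such that the keys in the first $X-n$ cells are at most $z-1$ and all other keys are at least $z-1$. Consequently,
\[
|N_a(X)-zf_a|\le1,\qquad|X-zn|\le\sigma.
\]
The gain of a heavy move is thus $\ln\frac{X}{zn}+O(\frac1n)$, which is always $O(\sigma/n)$ in absolute value. For $X\le3n/2$, it follows that a $0$-move multiplies $X$ by $1+\eta+O(\eta^2)$. If also $X\ge(1+2\eta)n$, a $1$-move multiplies it by $1-\eta+O(\eta^2)$. Either move changes $X$ by between $\eta n/2$ and $2\eta n$.

Put $X^*=(1+\alpha/g)n$. The first key of each light symbol $a$ is $\alpha/g$. Hence $N_a(X)=g$ if $X=n$ or $X\le X^*-\eta n$, and $N_a(X)\ge g+1$ if $X\ge X^*+\eta n$.

In the first phase we use up the light symbols. Before each light move, we make $0$-moves as long as $X<X^*-3\eta n$; this takes $O(g)$ moves. At that point $N_a(X)=g$, so the light move returns to $n$ and gains $\ln(X/n)\ge\alpha/g-O(\eta)$. The light moves gain at least $(\alpha-O(1/g))\sigma$ in total. The phase uses $O(g^2\sigma)=O(\eta n)$ heavy moves.

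In the second phase we make a $0$-move when $X<X^*+4\eta n$ and a $1$-move otherwise, until the required symbol runs out. After $O(g)$ moves, $X$ enters the window $[X^*+2\eta n,\,X^*+6\eta n]$ and stays there. In the window $zg\le g+\alpha+7/g$, so
\[
X-zn=\sum_a(N_a(X)-zf_a)\ge(\sigma-2)(1-\alpha-7/g)-2.
\]
Each move from the window thus gains at least $(1-\alpha-O(1/g))\sigma/n$. The steps of $\ln X$ in this phase are $\pm\eta+O(\eta^2)$ and add up to $O(1/g)$. Hence the numbers of $0$-moves and $1$-moves differ by $O(g+\eta n)=O(\eta n)$. One heavy symbol is exhausted at the end, so $n-O(\eta n)$ moves are made from the window.

Finally we make the remaining moves in any order. The $O(\eta n)$ heavy moves whose gain we have not counted lose $O(\eta\sigma)$ in total. Thus $\Gamma\ge(1-O(1/g))\sigma$, and taking $g$ large gives the following result.

\begin{theorem}\label{thm:duda}
For every $\delta>0$ there is $C$ such that, whenever $n=2^r$ and $C\le\sigma\le n/C$, there are frequencies with the following property. For Duda's precise initialization and for its simplified version, with any tie breaking and $w_0=n$, some input satisfies
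\[
\log w_n\ge H+(1-\delta)\sigma\log e+r.
\]
\end{theorem}

\paragraph{An example for all tables.}
Let $\sigma\le n/2$, $F=\sigma-1$, $f_0=n-F$, and $f_a=1$ for $a\ne0$. Then $H\le Fr+F\log e$. Take any table and $w_0=n$. Pushing $a\ne0$ lengthens $w$ by $r$ bits and leads to the state $x_a=n+\pos(a,0)$.

For $y\in[f_0..2f_0)$, put $S(y)=n+\pos(0,y-f_0)$. This function is increasing and $S(y)>y$. Pushing $0$ in a state $x<2f_0$ leads to the state $S(x)$ and keeps the length of $w$. In each of the $2F$ states $x\ge2f_0$, it adds one bit. Let $L(x)$ be the number of zeros that must be pushed from the state $x$ to add a bit. Since $S$ is increasing, $L$ is nonincreasing.

The arrows $x\to S(x)$ for $x\in[n..2f_0)$ split the $n$ states into $2F$ paths, and a path that starts at $x$ has $L(x)$ states. The paths start at the $F$ states $x_a$ and at the $F$ states $S(y)$ with $y\in[f_0..n)$. For the latter, $L(S(y))\ge L(S(n))=L(n)-1$. Therefore
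\[
\sum_{a\ne0}L(x_a)+F\cdot L(n)\le n+F.
\]

Consider $2F$ runs of zeros: one of length $L(x_a)$ placed right after each $a\ne0$, and $F$ runs of length $L(n)$ placed at the end. Each run adds at least one bit. Keep only the
\[
\Bigl\lfloor2F\,\frac{n-F}{n+F}\Bigr\rfloor\ge2F-\frac{4F^2}{n}-1
\]
shortest runs, along with all nonzero symbols. These runs need at most $n-F$ zeros. Appending the unused zeros yields an input, and we arrive at an explicit bound.

\begin{theorem}\label{thm:single}
Let $n=2^r$, $2\le\sigma\le n/2$, and let the frequencies be $n-\sigma+1,1,\ldots,1$. For every table and $w_0=n$, some input satisfies
\[
\log w_n\ge H+(2-\log e)(\sigma-1)-\frac{4(\sigma-1)^2}{n}+r-1.
\]
\end{theorem}

Here $2-\log e\approx0.557$. The next section raises this constant to $\frac12\log e$ when $\sigma$ is large compared with $r$ and small compared with $n$.

\section{Sharp Lower Bound for Arbitrary Shuffling}\label{sec:lower}

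We choose frequencies that are all powers of two, except one that exceeds $n/2$ by $K\approx\sigma/2$. Rounding that frequency down gives integer code lengths that waste about $K\log e$ bits. We show that every table has an input on which the encoder spends almost these lengths. The reason is that the numbers $N_a(X)$ are integers, and rounding up costs about $\frac12$ for each symbol. A table can reduce this cost for symbols of a single frequency, so we use many different frequencies.

\subsection{The Frequencies}

Fix $\eps\le\frac1{16}$ such that $1/\eps$ is a power of two. Then fix an integer $J$ such that
\begin{equation}\label{eq:J}
\frac{2}{\eps^2J}+\frac4\eps\sqrt{\frac{2\log J+1}{J}}+\frac{4}{(\eps^2J)^{1/3}}\le\eps.
\end{equation}
Assume $Cr\le\sigma\le n/C$, where $C$ is large in terms of $\eps$ and $J$. In this section, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in $n$, $\sigma$, and the table.

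Put $K=\lfloor(\frac12-4\eps)\sigma\rfloor$ and $f_0=n/2+K$. For each $j\in[1..J]$, take $\lfloor(\sigma-r-3)/J\rfloor$ symbols of frequency $g_j=2^j/\eps$. We call these symbols \emph{rare} and denote their set by $R$. Note that $|R|=(1-o(1))\sigma$.

Between $r+2$ and $r+J+1$ symbols remain. Two of them get frequency $1$. The others must share a total frequency that lies in $[n/4,n/2)$. This total is a sum of at most $r$ powers of two. Splitting terms in half, we write it as a sum of exactly the required number of powers of two, and we use these as the frequencies.

Put $k_0=1$ and $k_a=\log(n/f_a)$ for $a\ne0$. All $k_a$ are integers, and
\begin{equation}\label{eq:nominal}
\sum_af_ak_a=H+f_0\log\frac{f_0}{f_0-K}\ge H+K\log e.
\end{equation}

\subsection{A Circulation Problem}

Fix an arbitrary table. We first coarsen it so that the rare symbols fall into few classes. They occupy at most $g_J\sigma$ cells. So the table can be cut into at most $2g_J/\eps$ consecutive blocks, each with at most $\eps\sigma$ such cells. For $X\in[n..2n]$, let $X^+\ge X$ be the least number such that the first $X^+-n$ cells form a union of blocks, possibly empty. Define $M_a(X)=N_a(X^+)$ for $a\in R$, and $M_a=N_a$ otherwise. Then $M_a\ge N_a$, $M_a(n)=f_a$, $M_a(2n)=2f_a$, and
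\begin{equation}\label{eq:M}
\sum_aM_a(X)\le X+\eps\sigma.
\end{equation}
Give two symbols the same \emph{colour} if their functions $M_a$ coincide. For a rare symbol, $M_a$ is determined by at most $2g_J/\eps+1$ values from $[0..2g_J]$. The number $d$ of colours is thus at most $r$ plus a constant depending on $\eps$ and $J$. In particular, $d=o(\sigma)$.

Put $B_a(X)=2^{k_a}M_a(X)$, which is at least $n$. Consider the directed multigraph on $[n..2n]$ with the following edges:
\begin{itemize}
\item an edge $X\to B_a(X)$ labelled $a$, whenever $B_a(X)\le2n$;
\item an unlabelled edge $X\to X+1$ for each $X<2n$;
\item one unlabelled edge $2n\to n$, called the \emph{reset}.
\end{itemize}
Symbols of the same colour have the same edges. A nonnegative real circulation is \emph{admissible} if, for each $a$, the total flow on the edges labelled $a$ is $f_a$. Admissible circulations exist: the $a$-edge leaving $n$ is a loop for $a\ne0$, and the $0$-edge $n\to n+2K$ can be closed into a cycle by unlabelled edges. We will prove that
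\begin{equation}\label{eq:goal}
\text{the least reset flow of an admissible circulation is at most }\eps\sigma.
\end{equation}

Suppose that~\eqref{eq:goal} fails. Take the dual linear program, with a variable $\phi(X)$ for each vertex and a variable $\theta_a$ for each symbol. It has a solution with $\sum_af_a\theta_a>\eps\sigma$. The constraints for the unlabelled edges say that $\phi$ is nondecreasing and $\phi(2n)-\phi(n)\le1$; we normalize $\phi(n)=0$. The other constraints are
\[
\phi(B_a(X))\ge\phi(X)+\theta_a\qquad\text{whenever }B_a(X)\le2n.
\]
The edges leaving $n$ show that $\theta_0\le1$ and that $\theta_a\le0$ for $a\ne0$. Hence $\theta_0>0$. Write $\tau=\theta_0$ and $\tau_a=-\theta_a\ge0$ for $a\ne0$, and put
\begin{equation}\label{eq:mu}
\mu=\frac n2\tau-\sum_{a\ne0}f_a\tau_a>\eps\sigma-K\tau.
\end{equation}

For real $t$, let $u(t)=\frac1n\min\{X:\phi(X)\ge t\}$, with $u(t)=2$ if the set is empty. The function $u$ is nondecreasing, equals $1$ for $t\le0$, and equals $2$ for $t>1$. For all $a$ and $t$,
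\[
B_a(nu(t))\ge nu(t+\theta_a).
\]
This is trivial if the left side is at least $2n$. Otherwise $u(t)<2$, because $B_a(2n)\ge2n$. Then $\phi(nu(t))\ge t$, and the dual constraint gives $\phi(B_a(nu(t)))\ge t+\theta_a$, as needed.

Dividing by $2^{k_a}$ and using that $M_a$ takes integer values, we get
\[
M_0(nu(t))\ge\frac n2u(t+\tau),\qquad M_a(nu(t))\ge\lceil f_au(t-\tau_a)\rceil\quad(a\ne0).
\]
Let $\psi$ be the function of period $1$ given by $\psi(z)=\min\{z/\eps,1-z\}$ on $[0,1]$. It has Lipschitz constant $1/\eps$, and
\[
0\le\psi(z)\le\lceil z\rceil-z,\qquad\int_0^1\psi=\frac{1}{2(1+\eps)}\ge\frac{1-\eps}{2}.
\]
Define the linear operator
\[
\mathcal Lu(t)=\frac n2\bigl(u(t+\tau)-u(t)\bigr)-\sum_{a\ne0}f_a\bigl(u(t)-u(t-\tau_a)\bigr).
\]
Substitute the lower bounds on $M_a$ into~\eqref{eq:M} and use $n=n/2+K+\sum_{a\ne0}f_a$. For all real $t$, this gives
\begin{equation}\label{eq:main}
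\mathcal Lu(t)+\sum_{a\in R}\psi\bigl(f_au(t-\tau_a)\bigr)\le Ku(t)+\eps\sigma.
\end{equation}

\subsection{Refuting the Dual Inequality}

We average~\eqref{eq:main} over a region where $u$ is close to $1$. There the right side is less than $\sigma/2$ by a margin, and we will see that the left side is not. Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

\paragraph{The step $\tau$ is small.}
By~\eqref{eq:main}, $\mathcal Lu\le\sigma$ everywhere, and $\mathcal Lu(t)=0$ for $t\le-1$. So for $x\in[-1,1]$, the monotonicity of $u$ gives
\begin{align*}
2\sigma\ge\int_{-\infty}^x\mathcal Lu
&=\frac n2\int_x^{x+\tau}(u-1)-\sum_{a\ne0}f_a\int_{x-\tau_a}^x(u-1)\\
&\ge\frac n2\int_0^\tau\bigl(u(x+y)-u(x)\bigr)\,dy+\mu\,(u(x)-1).
\end{align*}
The last term is at least $-\sigma$ by~\eqref{eq:mu}. Integrate over $x\in[-1,1]$, noting that $\int_{-1}^1(u(x+y)-u(x))\,dx=y$ for $0\le y\le1$. We get $n\tau^2/4\le6\sigma$. Together with~\eqref{eq:mu}, this shows that for large $C$
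\begin{equation}\label{eq:tau}
\tau\le5\sqrt{\sigma/n},\qquad\mu\ge\eps\sigma/2.
\end{equation}

\paragraph{Averaging.}
Fix a smooth probability density supported in $[-1,1]$, and let $\chi$ be its rescaling to $[-\eta,\eta]$, where now $\eta=(\sigma/n)^{1/8}=o(1)$. The convolution $v=u*\chi$ is smooth and nondecreasing. It equals $1$ for $t\le-\eta$ and $2$ for $t\ge1+\eta$, and $|v'''|=O(\eta^{-3})$. Choose $T$ with $v(T)=1+\eps$, and put
\[
h(t)=\begin{cases}v'(t)/\eps,&t\le T,\\0,&t>T,\end{cases}
\qquad\qquad\omega(y)=\|h-h(\cdot-y)\|.
\]
Then $h$ is a probability density, and $v\le1+\eps$ on its support. Convolve~\eqref{eq:main} with $\chi$ and integrate against $h$:
\begin{equation}\label{eq:avg}
\int h\,\mathcal Lv+\sum_{a\in R}I_a\le(1+\eps)K+\eps\sigma\le\Bigl(\frac12-\frac52\eps\Bigr)\sigma,
\end{equation}
where
\[
I_a=\int h(t)\,\bigl(\psi(f_au)*\chi\bigr)(t-\tau_a)\,dt\ge0.
\]

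Taylor's formula for $v(t+\tau)$ yields
\[
\mathcal Lv(t)=\mu v'(t)+\frac{n\tau^2}{4}v''(t)+\sum_{a\ne0}f_a\int_0^{\tau_a}\bigl(v'(t)-v'(t-y)\bigr)dy+O(n\tau^3\eta^{-3}).
\]
By~\eqref{eq:tau}, the error term is $O(\sigma\eta)=o(\sigma)$. We have $\int hv'=\eps\|h\|^2$ and $\int hv''=v'(T)^2/(2\eps)\ge0$. If $y\ge0$ and $t\le T$, then $v'(t-y)=\eps h(t-y)$, so
\[
\int h(t)\bigl(v'(t)-v'(t-y)\bigr)dt=\eps\int h(t)\bigl(h(t)-h(t-y)\bigr)dt=\frac\eps2\,\omega(y)^2.
\]
Hence, for large $C$, inequality~\eqref{eq:avg} implies
\begin{equation}\label{eq:energy}
\eps\mu\|h\|^2+\frac\eps2\sum_{a\ne0}f_a\int_0^{\tau_a}\omega(y)^2\,dy+\sum_{a\in R}I_a\le\Bigl(\frac12-2\eps\Bigr)\sigma.
\end{equation}

All terms on the left are nonnegative. The triangle inequality gives $\omega(\tau_a)^2\le2\omega(y)^2+2\omega(\tau_a-y)^2$, and so $\tau_a\omega(\tau_a)^2\le4\int_0^{\tau_a}\omega^2$. From~\eqref{eq:tau} and~\eqref{eq:energy} we conclude that
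\begin{equation}\label{eq:reg}
\|h\|\le\frac1\eps,\qquad\sum_{a\in R}f_a\tau_a\,\omega(\tau_a)^2\le\frac{4\sigma}{\eps}.
\end{equation}

\paragraph{The cost of rounding.}
For $a\in R$, let $\Theta_a=\psi(f_a\min\{v,1+\eps\})$. Both $f_a$ and $\eps f_a$ are integers, so this Lipschitz function vanishes outside $[-\eta,T]\subseteq[-1,2]$. Also $0\le\Theta_a\le1$, and $|\Theta_a'|\le f_ah$ almost everywhere. Together with the substitution $z=v(t)$, this gives
\[
\|\Theta_a\|\le2,\qquad\|\Theta_a'\|\le\frac{f_a}{\eps},\qquad
\int h\,\Theta_a=\frac1\eps\int_1^{1+\eps}\psi(f_az)\,dz\ge\frac{1-\eps}{2}.
\]

Since $u$ is monotone with total increase $1$, we have $\|u(\cdot-y)-u(\cdot-y')\|^2\le|y-y'|$. By Minkowski's inequality, $\|u(\cdot-y)-v\|\le\sqrt{2\eta}$ for $|y|\le\eta$, and then
\[
\|\psi(f_au)*\chi-\psi(f_av)\|\le(g_J/\eps)\sqrt{2\eta}=o(1).
\]
For $t\le T$ we have $\psi(f_av(t-\tau_a))=\Theta_a(t-\tau_a)$. Using $\|h\|\le1/\eps$, we obtain
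\begin{equation}\label{eq:Ia}
I_a\ge\int h(t+\tau_a)\Theta_a(t)\,dt-o(1)\ge\frac{1-\eps}{2}-E_a-o(1),
\end{equation}
where $E_a=\bigl|\int(h(t+\tau_a)-h(t))\,\Theta_a(t)\,dt\bigr|$.

It remains to bound the mean of $E_a$ over $a\in R$. Let $\hat h(\xi)=(2\pi)^{-1/2}\int h(t)e^{-i\xi t}dt$. By Plancherel's identity,
\[
E_a\le\int|e^{i\xi\tau_a}-1|\,|\hat h(\xi)|\,|\hat\Theta_a(\xi)|\,d\xi.
\]
We split the integral into three parts and apply the Cauchy--Schwarz inequality to each.

(i) The part $|\xi|>Jf_a$ is at most $2\|h\|\,\|\Theta_a'\|/(Jf_a)\le2/(\eps^2J)$.

(ii) The part $f_a/J\le|\xi|\le Jf_a$ is at most $4$ times the $L^2$ norm of $\hat h$ on this band. There are $J$ such bands, one for each $g_j$, and they belong to equally many rare symbols. Each $\xi$ lies in at most $2\log J+1$ of them. So the mean of the squared norm is at most $\|h\|^2(2\log J+1)/J$, and the mean of this part is at most $\frac4\eps\sqrt{(2\log J+1)/J}$.

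(iii) The part $|\xi|<f_a/J$ is at most
\[
2\min\Bigl\{\omega(\tau_a),\ \frac{f_a\tau_a}{\eps J}\Bigr\}\le2\Bigl(\frac{f_a\tau_a\,\omega(\tau_a)^2}{\eps J}\Bigr)^{1/3}.
\]
The first entry of the minimum is the norm of $(e^{i\xi\tau_a}-1)\hat h$, and the second comes from $|e^{i\xi\tau_a}-1|\le|\xi|\tau_a$. By~\eqref{eq:reg}, $|R|\ge\sigma/2$, and the concavity of the cube root, the mean of this part is at most $4(\eps^2J)^{-1/3}$.

By~\eqref{eq:J}, the mean of $E_a$ is at most $\eps$. Now~\eqref{eq:Ia} gives $\sum_{a\in R}I_a\ge(\frac12-\frac32\eps-o(1))\sigma$. For large $C$ this contradicts~\eqref{eq:energy}, and~\eqref{eq:goal} is proved.

\subsection{From the Circulation to an Input}

Take an optimal admissible circulation with rational values. Add one unit of flow along the unlabelled cycle $n\to n+1\to\cdots\to2n\to n$, which makes the support connected. Multiply by a positive integer $Q$ that clears the denominators. The resulting multigraph has an Euler circuit. This circuit contains $Qf_a$ edges labelled $a$, for each $a$, and at most $Q(\eps\sigma+1)$ resets.

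Regard the labelled edges of the circuit as beads, coloured by the colours of their labels. Necklace splitting cuts the circuit into at most $dQ$ subwalks and divides them into $Q$ groups with equal shares of every colour. In some group, the number of resets plus the number of subwalks is at most $\eps\sigma+1+d$. Any vertex can be reached from any other by an unlabelled path with at most one reset, so we can join the subwalks of this group into one walk. We then reassign the labels within each colour. The result is a walk with exactly $f_a$ edges labelled $a$, for each $a$, and at most $\eps\sigma+d+1$ resets.

Let $w_0\ge0$ be arbitrary. Take two symbols $b,b'$ of frequency $1$, named so that $\pos(b,0)\ge1$. Our input begins with $b,b'$. Then $w_1\ge1$, so the second step uses~\eqref{eq:push} and $w_2\ge n$. In the walk, replace the edges labelled $b$ and $b'$ by unlabelled paths, at the cost of at most two more resets.

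Let $b_1,\ldots,b_m$, where $m=n-2$, be the remaining labels in order. Let $X_{i-1}$ be the tail of the $i$th labelled edge, let $X_m$ be the end of the walk, and let $\rho_i$ be the number of resets between these visits to $X_{i-1}$ and $X_i$. A reset halves the current vertex and the other unlabelled edges increase it. Hence
\[
X_i\ge2^{-\rho_i}B_{b_i}(X_{i-1})\ge2^{k_{b_i}-\rho_i}N_{b_i}(X_{i-1}).
\]
Apply~\eqref{eq:chain} to the input $b,b',b_m,\ldots,b_1$, starting from $w_2$. By~\eqref{eq:nominal} and $k_b=k_{b'}=r$,
\[
\log w_n\ge\sum_af_ak_a-2r-(\eps\sigma+d+3)+r-1\ge H+K\log e-\eps\sigma-o(\sigma).
\]
For large $C$, this is at least $H+(\frac12-5\eps)\sigma\log e$. Since $\eps$ can be arbitrarily small, the lower bound follows.

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is $C$ such that, whenever $n=2^r$ and $Cr\le\sigma\le n/C$, there are positive frequencies $f_0,\ldots,f_{\sigma-1}$ with sum $n$ that have the following property. For every table with these frequencies and every initial value $w_0\ge0$, some input satisfies
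\[
\log w_n\ge H+\Bigl(\frac12-\delta\Bigr)\sigma\log e.
\]
\end{theorem}

\section{Conclusion and Open Problems}\label{sec:conclusion}

If $r/\sigma\to0$ and $\sigma/n\to0$, then Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for both $w_0=0$ and $w_0=n$,
\[
\max_{\text{frequencies}}\ \min_{\text{tables}}\ \max_{\text{inputs}}\ (\log w_n-H)=\Bigl(\frac{\log e}{2}+o(1)\Bigr)\sigma.
\]
By Theorem~\ref{thm:duda} and the upper bound of~\cite{Kosolobov}, the standard encoder with the precise initialization has worst-case redundancy asymptotically twice as large. Three questions are not settled here.

(i) We do not know the optimal constant when $\sigma=\Theta(n)$ or $\sigma=O(r)$. In the latter case, for $w_0=n$ and $\sigma\to\infty$, Theorems~\ref{thm:upper} and~\ref{thm:single} place the optimal redundancy beyond the initial $r$ bits between $(2-\log e-o(1))\sigma$ and $\sigma\log e$. Can the term $O(\sqrt{\sigma r})$ in Theorem~\ref{thm:upper} be replaced by $o(\sigma)$ uniformly in $n$?

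(ii) Our linear-time construction with the optimal constant is randomized. Is there a deterministic one?

(iii) The lower bounds concern tables that contain each symbol exactly $f_a$ times and are fixed before the order of the input is known. It would be interesting to know whether deliberately inexact frequencies allow a smaller worst-case constant with the same number of states.

\end{document}
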